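\documentclass[11pt]{amsart}

\usepackage{amssymb, amsthm, amsmath, hyperref}
\usepackage[margin = 1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\oo}{\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HP}{\mathbb{R}_<^2}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[Nonembeddability of persistence diagrams into Banach spaces]{Nonembeddability of Persistence Diagrams into Banach Spaces: $p>2$ Wasserstein Stability versus Bottleneck Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wagner showed that for $p>2$ there is no coarse embedding of persistence diagrams with the $p$-Wasserstein metric into a Hilbert space. We prove that a map which is stable for this metric cannot coarsely separate even diagrams that are far apart in the bottleneck distance and differ by a single point. This holds for every target Banach space whose unit sphere embeds uniformly into a Hilbert space, including all commutative and noncommutative $L_q$ spaces with $1\le q<\oo$. The $\ell_p$ norm may be replaced by any symmetric norm that does not dominate the $\ell_2$ norm, and this condition is sharp.
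\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Linear and kernel methods reach persistence diagrams through a feature map into a normed space. Such a map should be stable, and it should keep very different diagrams apart. Both are possible when the number of points is bounded \cite{MV, BGP, TEMPLE}. Without such a bound there are still stable injective maps into $L_p$ \cite{Bub}, but distances cannot be controlled from both sides in a Hilbert space. Bubenik and Wagner \cite{BW} ruled out coarse embeddings for the bottleneck distance $w_\oo$, and Wagner \cite{Wag} ruled them out for the $p$-Wasserstein metric $w_p$ with $2<p<\oo$. Pritchard and Weighill \cite{PW} transferred the latter result to probability measures on the plane.

Wagner's theorem leaves two ways out. The first is to change the target. His proof places the finite subsets of $\ell_p^d$ in the space of diagrams. Together with metric cotype \cite{MN}, this excludes the targets $L_q$ with $q<p$, but it cannot exclude $L_p$ itself. The second is to ask for less, namely stability for $w_p$ but separation only for the smaller metric $w_\oo$:
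\begin{equation}
\label{eq:mixed}
\rho_-(w_\oo(D,E))\le \|F(D)-F(E)\|\le \rho_+(w_p(D,E)), \qquad \lim_{t\to\oo}\rho_-(t)=\oo .
\end{equation}

This paper closes both at once. For $p>2$, no map satisfying \eqref{eq:mixed} takes values in a Banach space whose unit sphere embeds uniformly into a Hilbert space (Theorem \ref{thm:main} and Corollary \ref{cor:coarse}). This covers every $L_q$ with $q<\oo$, every separable Banach lattice of finite cotype, the Schatten classes including the trace class, and all duals of $C^*$-algebras. For $p=\oo$ the statement already follows from \cite{BW} and Ozawa's theorem on expanders \cite{Oz}. On diagrams with at most $n$ points, we obtain a polynomial lower bound on distortion whose exponent does not depend on the target (Corollary \ref{cor:poly}). The proof applies to the matching distance defined by any symmetric norm that does not dominate the $\ell_2$ norm, and Section \ref{sec:sharp} shows that this hypothesis cannot be weakened. We do not address coarse embeddings of $w_p$ itself for $1\le p\le 2$.

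\section{Background}
\label{sec:background}

\subsection{Persistence diagrams and their metrics}

We write $|x|$ for the $\ell_\oo$ norm of $x\in\R^2$ and call $h(x)=(x_2-x_1)/2$ the \emph{height} of $x$. The function $h$ is $1$-Lipschitz, and on $\HP=\{h>0\}$ it is the distance to the diagonal.

\begin{definition}
A \emph{diagram} is a finite multiset of points of $\HP$, and $\Dgm$ is the set of all diagrams. Union of multisets is written additively, so $D+nx$ is $D$ together with $n$ further copies of the point $x$. Points are always counted with multiplicity.
\end{definition}

\begin{definition}
A \emph{symmetric norm} is a norm $\|\cdot\|_X$ on finitely supported real sequences that is invariant under permutations and sign changes and gives $(1,0,0,\dots)$ norm one. We write $\lambda(n)$ for the norm of a sequence of $n$ ones. We say that $X$ \emph{dominates $\ell_2$} if $\|s\|_2\le K\|s\|_X$ for some constant $K$ and all $s$.
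\end{definition}

A symmetric norm is monotone in the absolute values of the coordinates, so $\|s\|_\oo\le\|s\|_X$. The $\ell_p$ norm dominates $\ell_2$ exactly when $p\le2$.

\begin{definition}
A \emph{partial matching} of diagrams $D$ and $E$ pairs some of the points of $D$ bijectively with some of the points of $E$. Its \emph{cost vector} has an entry $|x-y|$ for each pair $(x,y)$ and an entry $h(x)$ for each unpaired point $x$ of either diagram. The least $X$-norm of a cost vector is denoted by $w_X(D,E)$, and by $w_p(D,E)$ when $X=\ell_p$.
\end{definition}

Composing matchings shows that $w_X$ is a metric. We have $w_\oo\le w_X$ and $w_X(D+x,E+x)\le w_X(D,E)$. The space of countable diagrams considered in \cite{Wag} contains $(\Dgm,w_p)$ isometrically, so our nonembeddability results apply to it as well.

\subsection{Coarse and uniform embeddings}

\begin{definition}
Let $f$ be a map between metric spaces, and suppose that
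\[
\rho_-(d(x,y))\le d(f(x),f(y))\le\rho_+(d(x,y))
\]
for all $x,y$, where $\rho_\pm:[0,\oo)\to[0,\oo)$ are non-decreasing. If $\rho_\pm$ can be chosen with $\rho_-$ unbounded, then $f$ is a \emph{coarse embedding}. A \emph{uniform embedding} is an injective uniformly continuous map whose inverse is uniformly continuous on the image.
\end{definition}

We write $S_Y$ for the unit sphere of a Banach space $Y$. The next result supplies examples for our main theorem and is not used in its proof.

\begin{theorem}[\cite{OS, Cha, Ray, Ric}]
\label{thm:spheres}
The sphere $S_Y$ embeds uniformly into a Hilbert space if $Y$ is a separable Banach lattice of finite cotype, or if $Y=L_q(\mathcal M)$ for a von Neumann algebra $\mathcal M$ and $1\le q<\oo$.
\end{theorem}

\begin{theorem}[\cite{Sch}]
\label{thm:gauss}
Every Hilbert space admits a map $\Psi$ into the unit sphere of a Hilbert space with $\langle\Psi(x),\Psi(y)\rangle=e^{-\|x-y\|^2}$ for all $x,y$. In particular, $\Psi$ is a bounded uniform embedding.
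\end{theorem}

\section{Nonembeddability of diagrams with $w_{p>2}$ metric}
\label{sec:main}

In this section we show that a stable map overlooks the addition of a point $x_0$ to some diagram. Our diagrams contain a dense row of points parallel to the diagonal and ending at $x_0$. An extra point can be passed along such a row at almost no cost; this device comes from Andoni, Naor and Neiman \cite{ANN}. Between the diagonal and the row are many widely spaced tracks, each carrying at most one point. A complete trip along \emph{any one} of the tracks has the same effect: it adds a copy of $x_0$. On the other hand, a small move along \emph{all} of the tracks is cheap. It will follow that the increment $F(D+x_0)-F(D)$, if it is always large, hardly changes as copies of $x_0$ are added. Then $F(D+Nx_0)$ moves linearly in $N$, whereas $D+Nx_0$ moves only at rate $N^{1/p}$.

The Fourier argument below is in the spirit of \cite{KN, MN}. Transferring a Poincar\'e inequality through a map of unit spheres is familiar from expanders \cite{Oz} and relative expanders \cite{AT}.

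\begin{lemma}
\label{lem:lambda}
If $X$ does not dominate $\ell_2$, then $\lambda(n)/n\to0$.
\end{lemma}

\begin{proof}
Let $s$ be supported on the first $n$ coordinates. Averaging $(|s_1|,\dots,|s_n|)$ over its cyclic shifts gives $\|s\|_X\ge \frac{\lambda(n)}{n}\|s\|_1\ge\frac{\lambda(n)}{n}\|s\|_2$. For a fixed $s$ this holds for all large $n$. Hence $X$ dominates $\ell_2$ if $\limsup_n\lambda(n)/n>0$.
\end{proof}

\begin{lemma}
\label{lem:fourier}
Let $G$ be a finite abelian group. Suppose that $z,e_1,\dots,e_P\in G$ and positive integers $N,m_1,\dots,m_P$ satisfy
\[
m_1e_1=\dots=m_Pe_P=z \qquad\text{and}\qquad \sum_{c=1}^P m_c^{-2}\ge 8N^2 .
\]
Let $t\in G$ and $\xi_1,\dots,\xi_P\in\{0,1\}$ be uniform and independent, and put $\xi=\sum_c\xi_ce_c$. Then every map $\Theta$ from $G$ to a Hilbert space satisfies
\[
\EE\|\Theta(t+jz)-\Theta(t)\|^2\le 3\,\EE\|\Theta(t+\xi)-\Theta(t)\|^2 \qquad (0\le j\le N).
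\]
\end{lemma}

\begin{proof}
By Parseval's identity, it suffices to prove $|1-\chi(jz)|^2\le3\,\EE|1-\chi(\xi)|^2$ for each character $\chi$ of $G$. Write $\chi(e_c)=e^{i\theta_c}$ with $|\theta_c|\le\pi$, and let $\eta=|1-\chi(jz)|\le 2$. For every $c$ we have $jz=jm_ce_c$, so $\eta\le Nm_c|\theta_c|$. Hence $\sum_c\theta_c^2\ge8\eta^2$. Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$,
\[
|\EE\chi(\xi)|=\prod_c\cos(\theta_c/2)\le \exp\Big(-\frac18\sum_c\theta_c^2\Big)\le e^{-\eta^2}.
\]
Therefore $\EE|1-\chi(\xi)|^2\ge2(1-e^{-\eta^2})\ge 2\eta^2/(1+\eta^2)\ge \eta^2/3$.
\end{proof}

We now construct the diagrams. Write $[a,y]$ for the point $(a-y,a+y)$. It has height $y$, and the distance from $[a,y]$ to $[a',y']$ is $|a-a'|+|y-y'|$. In formulas for diagrams, points of height $0$ are omitted. Fix $R>0$, put $x_0=[0,R]$, and fix positive integers $P,m_1,\dots,m_P,k,L$. Let
\[
G=\Z^P\Big/\Big\{(m_1n_1,\dots,m_Pn_P)\ \Big|\ n\in\Z^P,\ \sum_cn_c\equiv0 \pmod L\Big\},
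\]
and let $e_1,\dots,e_P\in G$ be the images of the standard basis vectors. The element $z=m_ce_c$ does not depend on $c$. For $t\in G$, define
\[
r_c(t)=t_c \bmod m_c\in\{0,\dots,m_c-1\},\qquad Q(t)=\Big(\sum_c\lfloor t_c/m_c\rfloor\Big)\bmod L\in\{0,\dots,L-1\}.
\]
These do not depend on the representative of $t$ in $\Z^P$. Adding $z$ fixes every $r_c$ and increases $Q$ by one modulo $L$, so $Q$ takes all of its values equally often. Put
\[
W=\sum_{i=1}^{Pk}\Big[\frac{iR}{k},R\Big],\qquad 
\Gamma(t)=P\,W+Q(t)\,x_0+\sum_{c=1}^P\Big[cR,\frac{r_c(t)}{m_c}R\Big].
\]
Thus $\Gamma(t)$ contains $P$ copies of the row $W$. We call the points of the last sum \emph{track points}.

\begin{lemma}
\label{lem:geometry}
Let $t\in G$.
\begin{enumerate}
\item $w_\oo(\Gamma(t),\Gamma(t)+x_0)\ge R/2$.
\item If $Q(t)<L-P$, then $\Gamma(t+jz)=\Gamma(t)+jx_0$ for $0\le j\le P$.
\item If $Q(t)<L-P$ and $\xi=\sum_c\xi_ce_c$ with $\xi_c\in\{0,1\}$, then
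\[
w_X(\Gamma(t),\Gamma(t+\xi))\le R\,\big\|(1/m_c)_{c=1}^P\big\|_X+R\,\frac{\lambda(P^2k)}{k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Call a point \emph{high} if its height is at least $R/2$. Suppose that some partial matching has all costs less than $R/2$. Then every high point $x$ of $\Gamma(t)+x_0$ has a partner in $\Gamma(t)$. If $h(x)=R$, the partner is high. Otherwise $x$ is a track point. Distinct track points are at least $R$ apart, so the partner is either the same track point or a point of height $R$, and again it is high. This is impossible, because $\Gamma(t)+x_0$ has more high points than $\Gamma(t)$.

(2) This is immediate from the definitions.

(3) For each $c$ with $\xi_c=1$, raise the $c$th track point by $R/m_c$, starting from the diagonal if $r_c(t)=0$. This costs at most $R\|(1/m_c)_c\|_X$. Let $I$ be the set of those $c$ for which the point arrives at $[cR,R]$. Since $Q(t)+P<L$, we have $Q(t+\xi)=Q(t)+|I|$. So it remains to replace the extra point $[cR,R]$ by a copy of $x_0$ for each $c\in I$. To do this, take the extra point together with the points $[iR/k,R]$, $1\le i<ck$, of the $c$th copy of $W$, and move each of them by $R/k$ towards $x_0$. That copy of $W$ is restored, and one point arrives at $x_0$. In total at most $P^2k$ distinct points move, each by $R/k$, which costs at most $R\lambda(P^2k)/k$.
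\end{proof}

\begin{theorem}
\label{thm:main}
Let $Y$ be a Banach space whose unit sphere embeds uniformly into a Hilbert space. There is a constant $C$, depending only on $Y$, with the following property. Let $X$ be a symmetric norm that does not dominate $\ell_2$, for instance $\ell_p$ with $2<p\le\oo$. Let $x_0\in\HP$ and $\delta>0$. Then there is a finite set $\cA\subset\Dgm$ such that, for every map $F:\cA\to Y$, some pair $D, D+x_0\in\cA$ satisfies
\[
w_\oo(D,D+x_0)\ge \frac{h(x_0)}2 \qquad\text{and}\qquad \|F(D+x_0)-F(D)\|\le C\omega,
\]
where $\omega=\max\{\|F(E)-F(E')\|\ |\ E,E'\in\cA,\ w_X(E,E')\le\delta\}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:gauss}, there is a bounded uniform embedding $\sigma$ of $S_Y$ into a Hilbert space $\cH$. Rescale it so that $\|\sigma(u)-\sigma(v)\|\ge2$ whenever $\|u-v\|\ge1/2$. Then
\begin{equation}
\label{eq:sigma}
\|u-v\|\le\tfrac12+\|\sigma(u)-\sigma(v)\|\qquad(u,v\in S_Y).
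\end{equation}
Let $B$ be the diameter of $\sigma(S_Y)$. Choose $C\ge100$ such that $\|\sigma(u)-\sigma(v)\|\le1/50$ whenever $\|u-v\|\le4/C$.

After a translation along the diagonal, $x_0=[0,R]$. Decreasing $\delta$ only strengthens the claim, so we assume that $\kappa=R/\delta\ge1$. We choose the parameters in the following order.
\begin{enumerate}
\item[(a)] Choose $N$ with $2\kappa\lambda(N)\le N$.
\item[(b)] Choose $P$ and $m_1,\dots,m_P$ with $\|(1/m_c)_c\|_X\le1/(2\kappa)$ and $\sum_cm_c^{-2}\ge8N^2$.
\item[(c)] Choose $k$ with $\lambda(P^2k)/k\le1/(2\kappa)$.
\item[(d)] Put $L=\lceil5000(B^2+\kappa^2)\rceil P$.
\end{enumerate}
Choices (a) and (c) are possible by Lemma \ref{lem:lambda}. For (b), the hypothesis on $X$ gives $s_1,\dots,s_P>0$ with $\|s\|_X\le1/(2\kappa)$ and $\|s\|_2^2\ge32N^2$. Each $s_c$ is at most $1$, so $m_c=\lceil1/s_c\rceil$ satisfies $s_c/2\le1/m_c\le s_c$, as required. Note that (b) implies $P\ge N$.

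Let $G$ and $\Gamma$ be built from these parameters. For $t\in G$ and $n\in\{1,N\}$, put $M_n=\lceil\kappa\lambda(n)\rceil\le2\kappa\lambda(n)$ and consider the chain of diagrams
\[
\Gamma(t)+n\,[0,iR/M_n],\qquad 0\le i\le M_n.
\]
It runs from $\Gamma(t)$ to $\Gamma(t)+nx_0$ in steps of $w_X$-length at most $\delta$. Let $\cA$ consist of all the diagrams in these chains. Given $F:\cA\to Y$, define $g(t)=F(\Gamma(t)+x_0)-F(\Gamma(t))$. The chains and (a) give
\begin{equation}
\label{eq:chains}
\|g(t)\|\le2\kappa\omega \qquad\text{and}\qquad \|F(\Gamma(t)+Nx_0)-F(\Gamma(t))\|\le N\omega .
\end{equation}
Let $\rho=\min_t\|g(t)\|$. By Lemma \ref{lem:geometry}(1), it is enough to prove $\rho\le C\omega$. Suppose instead that $\rho>C\omega$, and define
\[
\Theta:G\to\cH\oplus\R,\qquad \Theta(t)=\left(\sigma\Big(\frac{g(t)}{\|g(t)\|}\Big),\ \frac{\|g(t)\|}{\rho}\right).
\]
By \eqref{eq:chains}, the second coordinate lies in $[0,\kappa]$. So the squared diameter of $\Theta(G)$ is at most $B^2+\kappa^2$. Call $t$ \emph{good} if $Q(t)<L-P$. The proportion of elements of $G$ that are not good is $P/L$.

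We first bound the change in $\Theta$ under a step $\xi$ as in Lemma \ref{lem:fourier}. If $t$ is good, then $w_X(\Gamma(t),\Gamma(t+\xi))\le\delta$ by Lemma \ref{lem:geometry}(3), (b) and (c). The same is true after adding $x_0$ to both diagrams. Hence $\|g(t+\xi)-g(t)\|\le2\omega\le 2\rho/C$. Both vectors have norm at least $\rho$, so their normalizations differ by at most $4/C$. Thus each of the two coordinates of $\Theta$ changes by at most $1/50$. Averaging over all $t$ and using (d),
\[
\EE\|\Theta(t+\xi)-\Theta(t)\|^2\le\frac{2}{2500}+\frac PL(B^2+\kappa^2)\le\frac1{1000}.
\]
Lemma \ref{lem:fourier} now gives
\begin{equation}
\label{eq:upper}
\EE\|\Theta(t+jz)-\Theta(t)\|^2\le\frac3{1000}\qquad(0\le j<N).
\end{equation}

Next we bound the same quantities from below. Let $t$ be good. By Lemma \ref{lem:geometry}(2), the sum $\sum_{j=0}^{N-1}g(t+jz)$ telescopes to $F(\Gamma(t)+Nx_0)-F(\Gamma(t))$. By \eqref{eq:chains}, its norm is at most $N\omega\le N\|g(t)\|/4$. Therefore
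\begin{equation}
\label{eq:turn}
\frac1N\sum_{j=0}^{N-1}\frac{\|g(t+jz)-g(t)\|}{\|g(t)\|}\ge\frac34 .
\end{equation}
Write $y=g(t)$ and $y'=g(t+jz)$. By \eqref{eq:sigma} and $\|y\|\ge\rho$,
\[
\frac{\|y-y'\|}{\|y\|}\le\left\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\right\|+\frac{\big|\|y\|-\|y'\|\big|}{\|y\|}\le\frac12+\sqrt2\,\|\Theta(t+jz)-\Theta(t)\|.
\]
Combining this with \eqref{eq:turn} and the Cauchy--Schwarz inequality gives
\[
\frac1N\sum_{j=0}^{N-1}\|\Theta(t+jz)-\Theta(t)\|^2\ge\frac1{32}
\]
for every good $t$. At least half of the elements of $G$ are good, so the average of the left side over $G$ is at least $1/64$. This contradicts \eqref{eq:upper}.
\end{proof}

\begin{corollary}
\label{cor:coarse}
Let $Y$, $C$ and $X$ be as in Theorem \ref{thm:main}. Suppose that $F:\Dgm\to Y$ and non-decreasing functions $\rho_\pm:[0,\oo)\to[0,\oo)$ satisfy
\begin{equation}
\label{eq:mixedX}
\rho_-(w_\oo(D,E))\le\|F(D)-F(E)\|\le\rho_+(w_X(D,E))\qquad(D,E\in\Dgm).
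\end{equation}
Then $\sup_{t>0}\rho_-(t)\le C\inf_{\delta>0}\rho_+(\delta)$. Moreover, $(\Dgm,w_X)$ embeds neither coarsely nor uniformly into $Y$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $h(x_0)=2t$ gives $\rho_-(t)\le C\rho_+(\delta)$ for all $t,\delta>0$. Since $w_\oo\le w_X$, a coarse embedding would satisfy \eqref{eq:mixedX} with $\rho_-$ unbounded. If $F$ is uniformly continuous, fix $x_0$ and let $\delta\to0$. We obtain pairs at distance at least $h(x_0)/2$ whose images are arbitrarily close, so $F$ is not a uniform embedding.
\end{proof}

Wagner's theorem is the statement about coarse embeddings when $Y$ is a Hilbert space and $X=\ell_p$. The corollary also applies to the weak $\ell_2$ norm $\|s\|_X=\max_{I\neq\emptyset}|I|^{-1/2}\sum_{i\in I}|s_i|$, as the truncations of $(i^{-1/2})_i$ show. This norm has $\lambda(n)=\sqrt n$, so it fails the criterion $\liminf_n\lambda(n)/\sqrt n=0$ of Johnson and Randrianarivony \cite{JR} on which \cite{Wag} relies.

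\begin{corollary}
\label{cor:poly}
For each $2<p\le\oo$ there is $\alpha>0$, depending only on $p$, with the following property. Let $Y$ be as in Theorem \ref{thm:main}, and let $n\ge1$. If a map $F$ from the diagrams with at most $n$ points into $Y$ satisfies
\[
w_\oo(D,E)\le\|F(D)-F(E)\|\le K\,w_p(D,E)
\]
for all such $D,E$, then $K\ge c\,n^\alpha$, where $c>0$ depends only on $Y$ and $p$. In particular, every bi-Lipschitz embedding into $Y$ of these diagrams with the metric $w_p$ has distortion at least $c\,n^\alpha$.
\end{corollary}

\begin{proof}
For $2<p<\oo$, conditions (a)--(c) in the proof of Theorem \ref{thm:main} hold with
\[
N=\lceil4\kappa^2\rceil,\qquad m_c=m=\big\lceil(8N^2(2\kappa)^p)^{1/(p-2)}\big\rceil,\qquad P=8N^2m^2,\qquad k=\lceil4\kappa^2P^2\rceil .
\]
For $p=\oo$, use the values for $p=4$. Each diagram in $\cA$ has at most $P^2k+L+P+N\le A\kappa^{\gamma}$ points, where $\gamma$ depends only on $p$ and $A$ depends only on $Y$ and $p$. If $n\ge A$, apply the theorem with $\delta=1$ and $R=\kappa=(n/A)^{1/\gamma}$. This gives $\kappa/2\le CK$. For $n<A$ we use $K\ge1$, which follows by comparing a one-point diagram with the empty diagram. So $\alpha=1/\gamma$ works.
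\end{proof}

\section{Sharpness at $p=2$}
\label{sec:sharp}

In this section we check that the hypothesis on $X$ is necessary, by constructing a Hilbert space valued map that satisfies \eqref{eq:mixed} for $p=2$. We attach random weights to a diagram, which record roughly how many points lie near each lattice point. Given the weights, we compare diagrams in a weighted negative Sobolev norm. This is a discrete form of the usual linearization of quadratic transport; see \cite{Pey}. The pieces are glued with square roots of probabilities, as in \cite{DG}.

\begin{lemma}
\label{lem:onescale}
There is a map $\Phi$ from $\Dgm$ to the unit sphere of a Hilbert space such that $\|\Phi(D)-\Phi(E)\|\le80\,w_2(D,E)$ for all $D,E$, and $\|\Phi(D)-\Phi(E)\|\ge1/32$ whenever $w_\oo(D,E)>11$.
\end{lemma}

\begin{proof}
For $v\in\Z^2$, let $\varphi_v(x)=\prod_{i=1}^2\max(0,1-|x_i-v_i|)$. These functions sum to $1$. We have $\varphi_v(x)>0$ exactly when $|x-v|<1$, which holds for at most four $v$, and $\varphi_v(x)\ge1/4$ when $|x-v|\le1/2$. Each $\varphi_v$ is $2$-Lipschitz, so
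\begin{equation}
\label{eq:tents}
\sum_v(\varphi_v(x)-\varphi_v(y))^2\le32|x-y|^2 .
\end{equation}

Let $V=\{v\in\Z^2\ |\ h(v)\ge2\}$. For $v\in V$ put $s_v(D)=8\big(\sum_{x\in D}\varphi_v(x)^2\big)^{1/2}$. Round a number $s=n+\theta\ge0$, with $n\in\Z$ and $0\le\theta<1$, to $n$ with probability $\cos^2(\pi\theta/2)$ and to $n+1$ otherwise. The square roots of these probabilities, placed in coordinates $n$ and $n+1$, form a unit vector $b(s)\in\ell_2$. The curve $b$ is $(\pi/2)$-Lipschitz. Let $\mu_D$ be the law of the family $a=(a_v)_{v\in V}$ obtained by rounding the numbers $s_v(D)$ independently. It is supported on finitely many finitely supported families. If $\mu_D(a)>0$, then $|a_v-s_v(D)|<1$, and so
\begin{equation}
\label{eq:weights}
\#\{x\in D\ |\ |x-v|\le\tfrac12\}\le a_v^2\le81\,\#\{x\in D\ |\ |x-v|<1\}\qquad(v\in V).
\end{equation}
Indeed, if the left count is $n\ge1$, then $a_v>2\sqrt n-1\ge\sqrt n$. If the right count is $n\ge1$, then $a_v<8\sqrt n+1\le9\sqrt n$, and if it is zero, then $a_v=0$.

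Let $U$ be the space of finitely supported $u:\Z^2\to\R$ that vanish where $h<4$. For $u\in U$ define
\[
\tilde u=\sum_vu_v\varphi_v,\qquad D(u)=\sum_{x\in D}\tilde u(x),\qquad T_v(u)=\sum_{|v'-v|\le2}(u_{v'}-u_v)^2,\qquad \cE_a(u)=\sum_{v\in V}a_v^2\,T_v(u).
\]
Note that $T_v(u)=0$ for $v\notin V$. Let
\[
d_a(D,E)=\sup\{|D(u)-E(u)|\ |\ u\in U,\ \cE_a(u)\le1\}\in[0,\oo].
\]
Finiteness of $d_a$ is an equivalence relation. On the class of $D_0$, the map sending $D$ to the functional $u\mapsto D(u)-D_0(u)$ realizes $d_a$ as the distance in a Hilbert space, namely the dual of $U$ with the seminorm $\cE_a^{1/2}$. Apply Theorem \ref{thm:gauss} to each class, and place different classes in orthogonal spaces. This gives unit vectors $\Psi_a(D)$ with $\langle\Psi_a(D),\Psi_a(E)\rangle=e^{-d_a(D,E)^2}$. Define $\Phi(D)=\bigoplus_a\sqrt{\mu_D(a)}\,\Psi_a(D)$. This is a unit vector, and
\begin{equation}
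\label{eq:kernel}
\langle\Phi(D),\Phi(E)\rangle=\sum_a\sqrt{\mu_D(a)\mu_E(a)}\;e^{-d_a(D,E)^2}.
\end{equation}

For the upper bound we may assume that $\varepsilon=w_2(D,E)\le1$. Let $(x_i,y_i)$ be the pairs of an optimal matching. Unpaired points have height at most $1$, so $\varphi_v$ vanishes on them for all $v\in V$. By \eqref{eq:tents} and the triangle inequality in $\ell_2$, we have $\sum_v(s_v(D)-s_v(E))^2\le2048\,\varepsilon^2$. Hence
\[
\sum_a\sqrt{\mu_D(a)\mu_E(a)}=\prod_{v\in V}\langle b(s_v(D)),b(s_v(E))\rangle\ge1-\frac{\pi^2}8\cdot2048\,\varepsilon^2\ge1-2600\,\varepsilon^2 .
\]
Choose $v_i\in\Z^2$ with $|x_i-v_i|\le1/2$. Since $|x_i-y_i|\le1$,
\[
\tilde u(x_i)-\tilde u(y_i)=\sum_{|v-v_i|\le2}(u_v-u_{v_i})(\varphi_v(x_i)-\varphi_v(y_i)).
\]
If $\mu_D(a)>0$, then \eqref{eq:tents}, \eqref{eq:weights} and the Cauchy--Schwarz inequality give
\[
|D(u)-E(u)|^2\le32\,\varepsilon^2\sum_iT_{v_i}(u)\le32\,\varepsilon^2\,\cE_a(u).
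\]
So $d_a(D,E)^2\le32\,\varepsilon^2$. By \eqref{eq:kernel}, $\|\Phi(D)-\Phi(E)\|^2\le2(2600+32)\varepsilon^2\le(80\varepsilon)^2$.

For the lower bound, suppose that $w_\oo(D,E)>11$. Join $x\in D$ to $y\in E$ when $|x-y|\le11$. No matching in this bipartite graph covers all the points of height greater than $11$. By the Mendelsohn--Dulmage theorem \cite{MD}, if a set of left vertices and a set of right vertices can each be covered by a matching, then so can their union. Hence, after possibly exchanging $D$ and $E$, Hall's theorem gives a multiset $S\subseteq D$ of points of height greater than $11$ such that
\[
\#\{y\in E\ |\ r(y)\le11\}\le|S|-1,\qquad\text{where } r(y)=\min_{x\in S}|x-y|.
\]
Let $n_D=\#\{x\in D\ |\ 0<r(x)<6\}$ and $n_E=\#\{y\in E\ |\ 4<r(y)<10\}$. For $\tau\in\{3,7\}$, let $u^{(\tau)}\in U$ be the indicator function of $\{v\in\Z^2\ |\ r(v)\le\tau\}$. The function $\tilde u^{(\tau)}$ takes values in $[0,1]$, equals $1$ where $r\le\tau-1$, and vanishes where $r\ge\tau+1$. Therefore
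\[
D(u^{(3)})-E(u^{(3)})\ge1+n_E,\qquad D(u^{(7)})-E(u^{(7)})\ge1+n_D .
\]
Also $T_v(u^{(\tau)})\le24$, and $T_v(u^{(\tau)})=0$ unless $|r(v)-\tau|\le2$. Suppose that $\mu_D(a)\mu_E(a)>0$. Apply \eqref{eq:weights} to $D$ when $\tau=3$ and to $E$ when $\tau=7$. Since $24\cdot81\cdot4=7776$, we obtain
\[
\cE_a(u^{(3)})\le7776\,n_D,\qquad \cE_a(u^{(7)})\le7776\,n_E .
\]
If $d_a(D,E)$ is finite, it follows that
\[
(1+n_D)^2+(1+n_E)^2\le7776\,d_a(D,E)^2\,(n_D+n_E).
\]
The left side is positive and at least $4(n_D+n_E)$. So $d_a(D,E)^2\ge1/1944$ in every case, and \eqref{eq:kernel} gives $\|\Phi(D)-\Phi(E)\|^2\ge2(1-e^{-1/1944})\ge 2/1945\ge 32^{-2}$.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $Y$ be a Banach space that contains an isomorphic copy of $\ell_2$ and whose unit sphere embeds uniformly into a Hilbert space, for instance $L_q[0,1]$ or the Schatten class $S_q$ with $1\le q<\oo$. Let $X$ be a symmetric norm. There is a map $F:\Dgm\to Y$ satisfying \eqref{eq:mixedX} with $\rho_-$ unbounded if and only if $X$ dominates $\ell_2$. In particular, \eqref{eq:mixed} can be satisfied if and only if $p\le2$.
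\end{theorem}

\begin{proof}
Necessity is Corollary \ref{cor:coarse}. For sufficiency, let $\Phi_j(D)$ be $2^j$ times the value of $\Phi$ on the dilation of $D$ by the factor $2^{-j}$, and set
\[
F(D)=\bigoplus_{j\in\Z}\frac{\Phi_j(D)-\Phi_j(\emptyset)}{160(1+|j|)} .
\]
Each $\Phi_j$ is $80$-Lipschitz for $w_2$, and $\sum_j(1+|j|)^{-2}\le4$. So $F$ is a well-defined map into a Hilbert space and is $1$-Lipschitz for $w_2$. If $X$ dominates $\ell_2$, it is therefore Lipschitz for $w_X$. If $t=w_\oo(D,E)>0$, choose $j$ with $11\cdot2^j<t\le22\cdot2^j$. By Lemma \ref{lem:onescale},
\[
\|F(D)-F(E)\|\ge\frac{2^j}{5120(1+|j|)}\ge\frac{c\,t}{1+|\log t|}
\]
for an absolute constant $c>0$. The right side is non-decreasing and unbounded in $t$. The image of $F$ is separable, so we may regard it as a subset of $\ell_2$ and compose with an isomorphic embedding of $\ell_2$ into $Y$.
\end{proof}

\end{document}
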